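\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\Zp}{\mathsf{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A tradeoff between reflections and Hamiltonian queries for estimating partition functions on a quantum computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum algorithms that estimate the zero-temperature partition function of a Hamiltonian $H:\chi\to\{0,\dots,n\}$ to relative error $\epsilon$, using reflections through Gibbs states and queries to $H$. Chen and Nannicini showed that $\varOmega(1/\epsilon)$ reflections are needed when $H$ is never queried directly. For $\epsilon\ge|\chi|^{-1/6}$ and $m=\min\{\log|\chi|,n^2/\log n\}$, we prove that every algorithm needs either $\varOmega(m/\epsilon)$ reflections or $\varOmega(\sqrt{m/\log m}/\epsilon)$ queries. If $n\ge\sqrt{\log|\chi|}$, both thresholds are optimal up to logarithmic factors. We also give a lower bound that holds near every density of states, and stronger bounds for non-adaptive cooling schedules. The proofs compare two random Hamiltonians through an orthogonal map on their energy levels.
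\end{abstract}

\section{Introduction}

A physical system at thermal equilibrium occupies each configuration with a probability that decays exponentially in its energy. The total weight of all configurations is the partition function. At zero temperature it counts the ground states, so that counting colorings, matchings or independent sets can be phrased as evaluating a partition function \cite{SVV09}.

The usual algorithms cool the system along a schedule of temperatures and multiply estimates of the ratios between consecutive partition functions \cite{SVV09,Kol18,HK24,GLYYZ26}. Their quantum versions work with coherent encodings of the Gibbs distributions, and are charged for the reflections through these states \cite{WCNA09,Mon15,HW20,AHN22,CH23,Zha26}. On a configuration space $\chi$, Cornelissen and Hamoudi \cite{CH23} reach relative error $\epsilon$ with $\tO(\log^{3/4}|\chi|/\epsilon)$ reflections. Zhang \cite{Zha26} gives a product estimator whose cost is nearly linear in the length of the schedule, and schedules of length $\tO(\sqrt{\log|\chi|})$ always exist \cite{SVV09}.

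In the other direction, Chen and Nannicini \cite{CN24} proved a lower bound of $\varOmega(1/\epsilon)$ reflections for algorithms that have no other access to the Hamiltonian, and asked for a bound that grows with $|\chi|$. The estimators of \cite{CH23,Zha26} do use a second resource: they evaluate the energy of configurations in superposition.

In this paper we count the two resources separately and determine how one can be traded for the other. We show that $\varOmega(\log|\chi|/\epsilon)$ reflections are necessary until the number of energy evaluations approaches $\sqrt{\log|\chi|}/\epsilon$. At that point the number of reflections drops to about $\sqrt{\log|\chi|}/\epsilon$.

The remainder of this section fixes the model, reviews earlier lower bounds and states our results. Section~\ref{sec:main} proves the tradeoff. Section~\ref{sec:further} derives two more lower bounds by the same method, Section~\ref{sec:upper} gives matching algorithms, and Section~\ref{sec:conclusion} lists open problems.

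\subsection{Notation}
Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We write $N=|\chi|$. The constants in $\bigO$, $\varOmega$ and $\varTheta$ are absolute, while $\tO$ also hides powers of $\log n$, $\log\log N$ and $\log(1/\epsilon)$. A function on the integers is identified with the operator that multiplies by it.

\subsection{Basic definitions}
A \emph{Hamiltonian} is a map $H:\chi\to\{0,\dots,n\}$ that takes the value $0$. We say so explicitly when real energies are allowed. The \emph{partition function} and the \emph{Gibbs state} at inverse temperature $\beta\in[0,\infty]$ are
\[
\Zp(\beta)=\sum_{x\in\chi}e^{-\beta H(x)},\qquad
\ket{\mu_\beta}=\sum_{x\in\chi}\sqrt{\mu_\beta(x)}\ket{x},\qquad
\mu_\beta(x)=\frac{e^{-\beta H(x)}}{\Zp(\beta)},
\]
with limits taken at $\beta=\infty$. An algorithm \emph{estimates} $\Zp(\infty)$ if, with probability at least $2/3$, its output $\hat Z$ satisfies $|\hat Z-\Zp(\infty)|\le\epsilon\Zp(\infty)$. It may make two kinds of calls.
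\begin{itemize}
\item A \emph{reflection} applies $I-2\ket{w}\bra{w}$, where $\ket w=\cos\theta\ket\bot+\sin\theta\ket{\mu_\beta}$ and $\ket\bot$ is an extra basis vector. The parameters $(\beta,\theta)$ may be in superposition over any finite set.
\item A \emph{query} applies $\ket{x,y}\mapsto\ket{x,y+H(x)\bmod(n+1)}$.
\end{itemize}
The choice $\theta=\pi/2$ is the reflection of \cite{CN24}. Allowing $\theta=0$ gives its controlled version, and $\theta=-\pi/4$ maps $\ket\bot$ to $\ket{\mu_\beta}$. Thus our lower bounds allow Gibbs states to be prepared at unit cost. The kind of each call may depend on earlier measurements. We denote by $R$ and $Q$ the worst-case numbers of reflections and queries.

\subsection{Existing lower bounds}
Let $q=\log(\Zp(0)/\Zp(\infty))$. Classical algorithms that see the energies of Gibbs samples need $\varOmega(q/\epsilon^2)$ samples \cite{Kol18}, or $\varOmega(\min\{q,n^2\}/\epsilon^2)$ for integer energies \cite{HK24}. Guo et al.\ \cite{GLYYZ26} sharpened the first bound by a logarithmic factor, and matched it with a non-adaptive schedule over a broad range of parameters. These proofs perturb the multiplicities of the energy levels, as ours do.

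The quantum bound $\varOmega(1/\epsilon)$ of \cite{CN24} reduces from the Hamming weight problem. The report \cite[Section 10.35.1]{Sen26} announces a bound for reflections and Gibbs states whose dependence on $q$ is $\sqrt q$. Wang, Stilck Fran\c{c}a and Slezak \cite{WSS26} bound the number of block-encoding queries at finite temperature, using the fact that a constant energy shift leaves all Gibbs states unchanged. Such a shift is not available here, because the ground energy is $0$. Our construction can be seen as a shift that depends on the energy.

For counting the elements of one set, tradeoffs between membership queries and access to the uniform superposition over the set are known \cite{AKKT20,BR20}. Belovs and Rosmanis \cite{BR20} obtain theirs by giving each oracle its own weight in the adversary method \cite{Amb02,HLS07}, and we borrow this idea. We also use Zhandry's view of a random input as a register in which few positions have been disturbed \cite{Zhandry19}.

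\subsection{Contributions}
Our main result raises the bound of \cite{CN24} and extends it to algorithms that query $H$.

\begin{theorem}[Informal]\label{thm:main}
Let $m=\min\{\log|\chi|,n^2/\log n\}$. A quantum algorithm that estimates $\Zp(\infty)$ uses $\varOmega(m/\epsilon)$ reflections or $\varOmega(\sqrt{m/\log m}/\epsilon)$ queries to $H$.
\end{theorem}

In counting problems $n$ is usually at least of order $\log|\chi|$, and then $m=\log|\chi|$. An algorithm as economical in reflections as that of \cite{CH23} must therefore evaluate $H$ nearly $\sqrt{\log|\chi|}/\epsilon$ times. Section~\ref{sec:upper} shows that, for $n\ge\sqrt{\log|\chi|}$, neither threshold can be raised by more than the factors hidden in $\tO$.

The hard instance in Theorem~\ref{thm:main} is a particular one. If energies can be compared but not evaluated, then every instance is hard.

\begin{theorem}[Informal]\label{thm:every}
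Fix any density of states, with $q=\log(\Zp(0)/\Zp(\infty))\ge4$. An algorithm that estimates $\Zp(\infty)$ for all nearby real-valued Hamiltonians on a large set $\chi$ needs $\varOmega(q/\epsilon)$ calls, if each call is a reflection or returns the rank of $H(x)$ among the energy levels.
\end{theorem}

Finally, adaptive cooling gives a polynomial advantage in the quantum setting, in contrast with the classical result of \cite{GLYYZ26}.

\begin{theorem}[Informal]\label{thm:fixed}
If the temperature of every reflection is fixed in advance, then $\varOmega(\log|\chi|/\epsilon)$ reflections are needed even with $|\chi|^{1/200}/\epsilon$ queries. Without queries, $\varOmega(\log^2|\chi|/\epsilon)$ reflections are needed once $n\ge\log|\chi|/\epsilon$.
\end{theorem}

All our lower bounds assume that $N$ exceeds an absolute constant and that
\begin{equation}\label{eq:range}
N^{-1/6}\le\epsilon\le1/2 .
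\end{equation}
The instances of \cite{CN24} need only $N=\varOmega(1/\epsilon)$, and we do not improve their bound outside the range \eqref{eq:range}.

\section{Quantum lower bound}\label{sec:main}
Section~\ref{sec:prelim} reduces the lower bound to finding one orthogonal matrix, indexed by the energy levels. Section~\ref{sec:construction} constructs the Hamiltonians and the matrix.

\subsection{Preliminaries}\label{sec:prelim}
A \emph{density of states} $(p,E)$ consists of a positive probability vector $p$ on $\Lambda=\{0,\dots,k\}$ and energies $0=E_0<\dots<E_k$. It defines a random Hamiltonian: draw labels $\omega_x\sim p$ independently for $x\in\chi$, and set $H(x)=E_{\omega_x}$. A \emph{label query} is a query that returns $\omega_x$ in place of $H(x)$. When $E_h=h$ it is an ordinary query.

Let $\hat p_h$ be the fraction of $\chi$ with label $h$, and let $\xi=\max_h|\hat p_h/p_h-1|$. We call $H$ \emph{typical} if $\xi\le\epsilon/4$. The \emph{profile} at $\beta$ is the unit vector $\psi_\beta\in\mathbb R^\Lambda$ with
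\[
\psi_\beta(h)\propto\sqrt{p_h}\,e^{-\beta E_h/2}.
\]
In particular $\psi_0=\sqrt p$.

After deferring measurements, an algorithm alternates between input-independent unitaries and an operator $O=\sum_c\ket c\bra c\otimes O_c$, which it applies $T\le R+Q$ times. The control $c$ names a reflection with its parameters, a query, or the identity. If each $c$ has a price, with the identity free, the \emph{expected cost} is the expected price of $c$ summed over the $T$ steps.

\begin{proposition}[Comparison of two densities of states]\label{prop:compare}
Let $(p,E)$ and $(p',E')$ be densities of states on $\Lambda$, with profiles $\psi_\beta$ and $\psi'_\beta$. Suppose that all entries of $p$ and $p'$ are at least $N^{-1/20}$, and that $p_0\ge(1+10\epsilon)p'_0$. For a real orthogonal matrix $U$, put $\delta(\beta)=\|U\psi_\beta-\psi'_\beta\|$ and set the prices
\[
4\bigl(\delta(\beta)+\delta(0)\bigr)\ \text{ per reflection at }\beta,\qquad
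2\bigl(\|U-I\|+\delta(0)\bigr)\ \text{ per label query}.
\]
Suppose that an algorithm with $T\le N^{1/5}$ reflections and label queries estimates $\Zp(\infty)$ on all typical Hamiltonians of both densities. Then its expected cost is at least $1/100$ on one of the two random Hamiltonians.
\end{proposition}

\begin{proof}
The plane rotation that takes $U\sqrt p$ to $\sqrt{p'}$ is at distance $\delta(0)$ from $I$. Composing $U$ with it, we may assume that $U\sqrt p=\sqrt{p'}$ and that the prices are $4\delta(\beta)$ and $2\|U-I\|$. If no label equals $0$, we let $\ket{\mu_\infty}$ be any unit vector of $\mathbb C^\chi$. Primes refer to the second density throughout.

\emph{Step 1: the progress measure.}
Hoeffding's inequality and $|\Lambda|\le N$ give
\begin{equation}\label{eq:hoeffding}
\Pr[\xi>u]\le2N\exp(-2N^{9/10}u^2).
\end{equation}
By \eqref{eq:range}, both Hamiltonians are typical with probability $1-o(1)$. Moreover,
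\[
\frac{(1+\epsilon)(1+\epsilon/4)}{(1-\epsilon)(1-\epsilon/4)}\le(1+4\epsilon)(1+\epsilon)<1+10\epsilon .
\]
Comparing $\hat Z$ with a threshold therefore identifies either density with probability at least $3/5$.

Store $\omega$ in an input register $(\mathbb C^\Lambda)^{\otimes N}$ that controls $O$ and starts in $\sqrt p^{\,\otimes N}$. Let $\Psi_t$ be the joint state of this register and the algorithm after $t$ calls, and define $\Psi'_t$ from $\sqrt{p'}^{\,\otimes N}$ and $O'$ in the same way. With $\bU=U^{\otimes N}$ acting on the input register, put
\[
W_t=\langle\Psi'_t,\bU\Psi_t\rangle .
\]
Then $W_0=1$, and the unitaries of the algorithm do not change $W_t$. Since $\bU$ commutes with the final measurement, splitting according to its two outcomes gives $|W_T|\le2\sqrt{(3/5)(2/5)}<0.98$.

\emph{Step 2: removing the normalization.}
For fixed $\omega$, consider
\[
v_\beta=\frac1{\sqrt N}\sum_x\frac{\psi_\beta(\omega_x)}{\sqrt{p_{\omega_x}}}\ket x=\|v_\beta\|\,\ket{\mu_\beta}.
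\]
Its squared norm $\sum_h\psi_\beta(h)^2\hat p_h/p_h$ is within $\xi$ of $1$. Let $\tilde O$ be $O$ with $v_\beta$ in place of $\ket{\mu_\beta}$ in every reflection. For fixed $\omega$ we have $\|\tilde O-O\|\le4\xi$. Hence replacing $O$ by $\tilde O$, or $O^\dagger$ by $\tilde O^\dagger$, at most $T+1$ times in a circuit changes it by at most $e^{4(T+1)\xi}-1$ in norm. The joint state changes by at most $\gamma$, where
\[
\gamma^2=\mathbb E\bigl[(e^{4(T+1)\xi}-1)^2\bigr]=\bigO(N^{-1/2}\log N).
\]
For the last estimate, write $\xi=N^{-9/20}\zeta$. Then $4(T+1)\xi\le8N^{-1/4}\zeta$, and we integrate $(e^y-1)^2\le y^2e^{2y}$ against the tail $\Pr[\zeta>u]\le2Ne^{-2u^2}$ from \eqref{eq:hoeffding}. We let $\gamma$ be the larger of the values for the two densities, and write $\tilde\Psi_t,\tilde\Psi'_t$ for the states produced by $\tilde O,\tilde O'$.

\emph{Step 3: few positions are disturbed.}
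Let $F_d$ be the span of the product vectors in which all but at most $d$ input positions hold $\sqrt p$, the other registers being arbitrary. For a matrix $X$ on $\mathbb C^\Lambda$, let $X^{(x)}$ be $X$ acting on position $x$, and define
\[
V[X]=\frac1{\sqrt N}\sum_xX^{(x)}\otimes\ket x .
\]
Both $V[X]$ and its adjoint map $F_d$ into $F_{d+1}$. Let $\pi$ be the projector onto $\sqrt p$. A unit vector $\Phi\in F_d$ satisfies $\sum_x\|(I-\pi)^{(x)}\Phi\|^2\le d$. Writing $X=X\pi+X(I-\pi)$, we get
\begin{equation}\label{eq:V}
\|V[X]\Phi\|\le\|X\sqrt p\|+\|X\|\sqrt{d/N}.
\end{equation}

Fix a reflection $c=(\beta,\theta)$ and let $M=\operatorname{diag}(\psi_\beta(h)/\sqrt{p_h})$. Then
\[
\tilde O_c=I-2BB^\dagger,\qquad B=\cos\theta\,I\otimes\ket\bot+\sin\theta\,V[M].
\]
A label query acts on one position at a time, so it follows that $\tilde\Psi_t\in F_{2t}$. Likewise $\bU^\dagger\tilde O'_c\bU=I-2B'B'^\dagger$, where $B'$ is $B$ with $Y=U^\top M'U$ in place of $M$. We have
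\[
M\sqrt p=\psi_\beta,\qquad Y\sqrt p=U^\top\psi'_\beta,\qquad\|M\|,\|Y\|\le N^{1/40}.
\]
Put $\rho=N^{1/40}\sqrt{(2T+1)/N}=\bigO(N^{-3/8})$. By \eqref{eq:V}, on $F_{2T+1}$ the maps $B$ and $B'$ have norm at most $1+\rho$, and $B-B'$ has norm at most $\delta(\beta)+2\rho$. Their adjoints map $F_{2T}$ into $F_{2T+1}$, so they obey the same bounds on $F_{2T}$. Since $BB^\dagger-B'B'^\dagger=(B-B')B^\dagger+B'(B-B')^\dagger$, we obtain
\begin{equation}\label{eq:price}
\|(\bU\tilde O_c-\tilde O'_c\bU)\Phi\|\le\bigl(\operatorname{price}(c)+\bigO(\rho)\bigr)\|\Phi\|\qquad\text{for }\Phi\in F_{2T}.
\end{equation}
This also holds for a label query. In the Fourier basis of the answer register, that query is a direct sum of operators $g^{(x)}$, with $g$ a diagonal unitary that is the same for both densities, and $\|Ug-gU\|\le2\|U-I\|$.

\emph{Step 4: the effect of one call.}
Let $\Psi,\Psi',\tilde\Psi,\tilde\Psi'$ be the states just before a call, and let $\Phi'=\tilde O'\tilde\Psi'$. By Step 2, the vectors $\Phi'$, $\tilde O\tilde\Psi$, $\tilde O'^\dagger\Phi'$, $\tilde\Psi$ are within $\gamma$ of $O'\Psi'$, $O\Psi$, $\Psi'$, $\Psi$, respectively. The call therefore changes $W_t$ by
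\[
\langle O'\Psi',\bU O\Psi\rangle-\langle\Psi',\bU\Psi\rangle
=\langle\Phi',(\bU\tilde O-\tilde O'\bU)\tilde\Psi\rangle+\bigO(\gamma).
\]
Let $\Pi_c$ project onto the control value $c$. By \eqref{eq:price}, the modulus of this change is at most
\begin{multline*}
\sum_c\operatorname{price}(c)\,\|\Pi_c\Phi'\|\,\|\Pi_c\tilde\Psi\|+\bigO(\gamma+\rho)\\
\le\frac12\sum_c\operatorname{price}(c)\bigl(\|\Pi_c\Psi'\|^2+\|\Pi_c\Psi\|^2\bigr)+\bigO(\gamma+\rho).
\end{multline*}
Here we used that prices are bounded and that $\|\Pi_cO'\Psi'\|=\|\Pi_c\Psi'\|$. Summing over the calls, the average of the two expected costs is at least $0.02-\bigO(T(\gamma+\rho))=0.02-o(1)$.
\end{proof}

\subsection{Construction of the Hamiltonian}\label{sec:construction}
We now state Theorem~\ref{thm:main} precisely.

\begin{theorem}[Tradeoff between reflections and queries]\label{thm:main2}
There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n,N\ge n_0$, let $\epsilon$ satisfy \eqref{eq:range}, and put $m=\min\{\log N,n^2/\log n\}$. Suppose that an algorithm estimates $\Zp(\infty)$ for every Hamiltonian $H:\chi\to\{0,\dots,n\}$, with $R$ reflections and $Q$ queries.
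\begin{enumerate}
\item[(i)] If $R\le cm/\epsilon$, then
$\displaystyle Q\ge\frac{c\sqrt m}{\epsilon\sqrt{\log(2+\epsilon R/\sqrt m)}}$.
\item[(ii)] If $R\le c\sqrt m/\epsilon$, then $Q\ge e^{cm}/\epsilon$.
\end{enumerate}
\end{theorem}

Part (i) implies Theorem~\ref{thm:main}. Part (ii) has the square-root growth announced in \cite{Sen26}, and we include it to cover the other end of the tradeoff.

Let $\ell$ be the largest multiple of $8$ with $\ell^2\le m/20$, and set
\[
\sigma=\lceil\sqrt{2\log\ell}\,\rceil,\qquad k=\ell\sigma,\qquad\eta=320\epsilon/\ell^2 .
\]
For large $n_0$ we have $\ell=\varTheta(\sqrt m)$ and $k\le\min\{n,\ell^2\}$. On the real line define
\[
f(u)=\max\{0,\,k/4-|u-k/2|\},\qquad G(u)=\sigma^{-2}\int_{-\infty}^uf .
\]
The function $f$ is $1$-Lipschitz. The function $G$ is nondecreasing, equals $0$ for $u\le k/4$, and equals $\ell^2/16$ for $u\ge3k/4$. Thus $0\le\eta G\le20\epsilon\le10$. Our two densities of states have $E_h=E'_h=h$ for $0\le h\le k$, and
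\begin{equation}\label{eq:instance}
p_h\propto e^{-(h-k)^2/(2\sigma^2)},\qquad p'_h\propto p_he^{\eta G(h)} .
\end{equation}
Every probability is at least $e^{-\ell^2/2-10}/(k+1)\ge N^{-1/20}$. At least half of the mass of $p$ lies on $h\ge3k/4$, so
\[
p_0/p'_0=\sum_hp_he^{\eta G(h)}\ge1+10\epsilon .
\]
Hence Proposition~\ref{prop:compare} applies to \eqref{eq:instance}.

The profile $\psi_\beta$ is proportional to $e^{-(h-u)^2/(4\sigma^2)}$, where $u=k-\beta\sigma^2$. To first order, $\psi'_\beta$ is the same Gaussian moved by $\eta f(u)$. A single map that moves each energy $h$ by $\eta f(h)$ should therefore align the profiles at all temperatures, which makes reflections cheap in Proposition~\ref{prop:compare}. To keep queries cheap too, the map must stay close to the identity. We achieve this by letting it act only on low frequencies.

\begin{proposition}[Aligning the profiles]\label{prop:align}
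Let $1\le\lambda\le\sigma$ and $\Delta=1+\ell e^{-\lambda^2/2}$. There is a real antisymmetric matrix $A$ with $\|A\|\le\lambda\ell$ such that
\[
\|e^{\eta A}\psi_\beta-\psi'_\beta\|=\bigO(\eta\Delta)\qquad\text{for all }\beta\in[0,\infty].
\]
In addition, $\|\psi_0-\psi'_0\|=\bigO(\eta e^{-\ell^2/300})$.
\end{proposition}

\begin{proof}
By continuity we may take $\beta$ finite.

\emph{Step 1: the matrix.}
Fix a smooth odd function $w$ supported on $[-2,2]$, with $w(t)=t$ on $[-1,1]$ and $|w(t)|\le|t|$. Put $\tau=\lambda/\sigma\le1$, and let $d$ be the $2\pi$-periodic function that equals $\tau w(\nu/\tau)$ for $|\nu|\le\pi$. Let $D$ be the convolution on $\ell^2(\mathbb Z)$ with Fourier multiplier $\mathrm i\,d(\nu)$. It is real and antisymmetric, and $\|D\|\le2\tau$.

Since $w$ is smooth, the kernel of $D$ satisfies $|D_j|=\bigO(\tau^2(1+\tau|j|)^{-3})$, so $\sum_j|j||D_j|=\bigO(1)$. Expanding $D$ as a sum of shifts gives, for every bounded Lipschitz function $g$,
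\begin{equation}\label{eq:comm}
\|Dg-gD\|=\bigO(\operatorname{Lip}g).
\end{equation}
Let $\bar A=-(fD+Df)/2$, and let $A$ be its compression to the coordinates $0,\dots,k$. Then $A$ is antisymmetric and $\|A\|\le\|\bar A\|\le(k/4)\,2\tau\le\lambda\ell$. By \eqref{eq:comm}, $\bar A$ is within $\bigO(1)$ of both $-fD$ and $-Df$.

In Steps 2 and 3 we find, for each $\beta$, a constant $G_*$ such that
\begin{equation}\label{eq:first}
\bigl\|\bigl(\tfrac12(G-G_*)-A\bigr)\psi_\beta\bigr\|=\bigO(\Delta).
\end{equation}
It suffices to prove this with $\bar A$ in place of $A$, extending $\psi_\beta$ by zero to $\mathbb Z$.

\emph{Step 2: the center $u$ lies outside $(k/8,7k/8)$.}
If $u\le k/8$ and $h\ge k/4$, then
\[
\psi_\beta(h)\le\psi_\beta(h)/\psi_\beta(k/8)\le e^{-(k/8)^2/(4\sigma^2)}=e^{-\ell^2/256}.
\]
Symmetrically, the same bound holds if $u\ge7k/8$ and $h\le3k/4$. Take $G_*=0$ in the first case and $G_*=\ell^2/16$ in the second. As $k\le\ell^2$, both $f\psi_\beta$ and $(G-G_*)\psi_\beta$ have norm $\bigO(e^{-\ell^2/300})$. Together with $\|\bar A+Df\|=\bigO(1)$, this proves \eqref{eq:first}.

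This case includes $\beta=0$, where $u=k$ and $G\le G_*$. The vector $\psi'_0$ is the normalization of $e^{\eta(G-G_*)/2}\psi_0$, so
\[
\|\psi_0-\psi'_0\|\le2\|(1-e^{\eta(G-G_*)/2})\psi_0\|\le\eta\|(G-G_*)\psi_0\| .
\]
This gives the last claim of the proposition.

\emph{Step 3: the center $u$ lies in $(k/8,7k/8)$.}
Let $g(t)=e^{-(t-u)^2/(4\sigma^2)}$. Its restriction to $\mathbb Z$ has norm $\varTheta(\sqrt\sigma)$. Let $\phi$ and $\dot\phi$ be the restrictions of $g$ and of its derivative $\dot g$, both divided by this norm. Gaussian tails give $\|\phi-\psi_\beta\|=\bigO(e^{-\ell^2/300})$. The operators $G$ and $\bar A$ have norm $\bigO(\ell^2)$, so we may replace $\psi_\beta$ by $\phi$.

Take $G_*=G(u)$. We have $\dot\phi(h)=-(h-u)\phi(h)/(2\sigma^2)$, and $\sigma^2G$ has the $1$-Lipschitz derivative $f$. Therefore
\begin{equation}\label{eq:taylor}
\bigl|\tfrac12(G(h)-G_*)\phi(h)+f(h)\dot\phi(h)\bigr|\le\frac{(h-u)^2}{\sigma^2}\phi(h).
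\end{equation}
The right-hand side has norm $\bigO(1)$.

Next we compare $D\phi$ with $\dot\phi$. By Poisson summation, the Fourier series of $Dg-\dot g$ is the $2\pi$-periodization of $\mathrm i(d(\nu)-\nu)\hat g(\nu)$, where $|\hat g(\nu)|=2\sqrt\pi\sigma e^{-\sigma^2\nu^2}$. This function vanishes for $\sigma|\nu|\le\lambda$. Elsewhere its modulus is at most
\[
4\sqrt\pi\,\sigma|\nu|e^{-\sigma^2\nu^2}=\bigO\bigl(e^{-\lambda^2/2}e^{-\sigma^2\nu^2/4}\bigr).
\]
For $\sigma\ge1$, the periodization of $e^{-\sigma^2\nu^2/4}$ has norm $\bigO(\sigma^{-1/2})$ in $L^2[-\pi,\pi]$. Parseval's identity now gives $\|D\phi-\dot\phi\|=\bigO(e^{-\lambda^2/2}/\sigma)$. Since $f\le\ell\sigma/4$, we get $\|f(D\phi-\dot\phi)\|=\bigO(\ell e^{-\lambda^2/2})$. With \eqref{eq:taylor} and $\|\bar A+fD\|=\bigO(1)$, this proves \eqref{eq:first}.

\emph{Step 4: integration.}
For $0\le s\le\eta$, let $S_s=e^{sG/2}$ and $y_s=S_s\psi_\beta/\|S_s\psi_\beta\|$, so that $y_0=\psi_\beta$ and $y_\eta=\psi'_\beta$. We have $1\le S_s\le e^5$ and $\operatorname{Lip}S_s=\bigO(\eta k/\sigma^2)=\bigO(1/k)$. Since $f\le k/4$ commutes with $S_s$, \eqref{eq:comm} gives $\|AS_s-S_sA\|=\bigO(1)$.

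The derivative $\partial_sy_s$ is the component of $\frac12(G-G_*)y_s$ orthogonal to $y_s$. The vector $Ay_s$ is also orthogonal to $y_s$, by antisymmetry. Hence, by \eqref{eq:first},
\begin{align*}
\|\partial_sy_s-Ay_s\|&\le\bigl\|\bigl(\tfrac12(G-G_*)-A\bigr)S_s\psi_\beta\bigr\|\\
&\le e^5\bigl\|\bigl(\tfrac12(G-G_*)-A\bigr)\psi_\beta\bigr\|+\|AS_s-S_sA\|=\bigO(\Delta).
\end{align*}
Thus $e^{-sA}y_s$ moves at speed $\bigO(\Delta)$, and integrating over $[0,\eta]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
In both parts $R\le m/\epsilon\le N^{1/5}/2$. If $R+Q>N^{1/5}$, then $Q\ge N^{1/30}/(2\epsilon)$ by \eqref{eq:range}, and both conclusions hold for small $c$. So assume that $R+Q\le N^{1/5}$.

For (i), apply Proposition~\ref{prop:compare} with $U=e^{\eta A}$. A reflection has price $\bigO(\eta\Delta)$. Since $\|U-I\|\le\eta\lambda\ell$, a query has price $\bigO(\eta\lambda\ell)$. There is thus an absolute constant $c_1\in(0,1]$ with
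\begin{equation}\label{eq:tradeoff}
R\bigl(1+\ell e^{-\lambda^2/2}\bigr)+Q\lambda\ell\ge c_1\ell^2/\epsilon\qquad\text{for all }1\le\lambda\le\sigma .
\end{equation}
For small $c$, the hypothesis gives $R\le c_1\ell^2/(8\epsilon)$. Define $\lambda$ by
\[
e^{\lambda^2/2}=2+\frac{4\epsilon R}{c_1\ell}.
\]
The right-hand side lies in $[2,\ell]$, so $1\le\lambda\le\sigma$. The first term of \eqref{eq:tradeoff} is then at most $3c_1\ell^2/(8\epsilon)$. Hence $Q\ge c_1\ell/(2\epsilon\lambda)$. As $\lambda^2=\bigO(\log(2+\epsilon R/\sqrt m))$, this is (i).

For (ii), take $U=I$. Proposition~\ref{prop:align} with $\lambda=1$ and the triangle inequality give $\delta(\beta)=\bigO(\eta\ell)$, and its last claim gives $\delta(0)=\bigO(\eta e^{-\ell^2/300})$. Proposition~\ref{prop:compare} yields $R\ell+Qe^{-\ell^2/300}=\varOmega(\ell^2/\epsilon)$, which implies (ii).
\end{proof}

\section{Further lower bounds}\label{sec:further}
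Both results of this section use Proposition~\ref{prop:compare} with $U=I$.

\subsection{Arbitrary densities of states}
We stretch all energies by a factor $1+\eta$, and adjust the multiplicities so that no profile moves by more than $2\eta$. Energies are real in the following precise form of Theorem~\ref{thm:every}.

\begin{theorem}[Lower bound near every density of states]\label{thm:every2}
Let $(p,E)$ be a density of states with $q=\log(1/p_0)\ge4$, and let $N$ be large enough that $\min_hp_h\ge e^{10}N^{-1/20}$. Put $\eta=20\epsilon/q$. Suppose that an algorithm estimates $\Zp(\infty)$ whenever the energy levels are $(E_h)_h$ or $((1+\eta)E_h)_h$, and each level $h$ holds a fraction of $\chi$ within a factor $e^{21\epsilon}$ of $p_h$. If it uses only reflections and label queries, then it makes $\varOmega(q/\epsilon)$ calls.
\end{theorem}

\begin{proof}
Let $z(\beta)=\log\sum_hp_he^{-\beta E_h}$ and $\nu_\beta(h)=\psi_\beta(h)^2$. For finite $\beta$ define
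\[
s_h=\inf_{\alpha\ge0}\bigl(\alpha E_h+z(\alpha)\bigr),\qquad
J_\beta(h)=\beta E_h+z(\beta)-s_h=\sup_{\alpha\ge0}\log\frac{\nu_\alpha(h)}{\nu_\beta(h)}\ge0 .
\]
Then $-q\le s_h\le0$, $s_0=-q$ and $J_0=-s$.

We bound the tail of $J_\beta$ as in the proof of the Chernoff bound. Each set $\{h:\nu_\alpha(h)>e^t\nu_\beta(h)\}$ has $\nu_\beta$-mass at most $e^{-t}$, and it is an initial or a final segment of $\Lambda$. The union of these sets over $\alpha$ is covered by two of them, so $\nu_\beta(J_\beta>t)\le2e^{-t}$. It follows that
\begin{equation}\label{eq:moments}
\mathbb E_{\nu_\beta}[J_\beta]\le2,\qquad\mathbb E_{\nu_\beta}[J_\beta^2]\le4 .
\end{equation}

Set $E'_h=(1+\eta)E_h$ and $p'_h=p_he^{\eta s_h}/C$, where $C$ normalizes $p'$. Jensen's inequality and \eqref{eq:moments} give $e^{-2\eta}\le C\le1$. Hence $e^{-20\epsilon}\le p'_h/p_h\le e^{10\epsilon}$, and the algorithm is correct on the typical Hamiltonians of both densities. Also,
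\[
p_0/p'_0=Ce^{\eta q}\ge e^{\eta(q-2)}\ge1+10\epsilon .
\]
The profile $\psi'_\beta$ is the normalization of $e^{-\eta J_\beta/2}\psi_\beta$. By \eqref{eq:moments},
\[
\|\psi_\beta-\psi'_\beta\|\le2\|(1-e^{-\eta J_\beta/2})\psi_\beta\|\le\eta\|J_\beta\psi_\beta\|\le2\eta,
\]
and $\psi_\infty=\psi'_\infty$. Every call therefore has price at most $16\eta$. By Proposition~\ref{prop:compare}, the number of calls is at least $\min\{N^{1/5},1/(1600\eta)\}$. This is $\varOmega(q/\epsilon)$, because $q\le\log N$.
\end{proof}

\subsection{Non-adaptive cooling schedules}
We call an algorithm \emph{non-adaptive} if the sequence $\beta_1,\dots,\beta_R$ of inverse temperatures of its reflections is fixed in advance. As in the classical non-adaptive bounds \cite{SVV09,GLYYZ26}, we place a sharp transition at a temperature that the schedule seldom visits.

\begin{theorem}[Non-adaptive lower bound]
Suppose that a non-adaptive algorithm estimates $\Zp(\infty)$ for every Hamiltonian $H:\chi\to\{0,\dots,n\}$.
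\begin{enumerate}
\item[(i)] If $n\ge1$ and $Q\le N^{1/200}/\epsilon$, then $R=\varOmega(\log N/\epsilon)$.
\item[(ii)] If $n\ge(\log N)/\epsilon$ and $Q=0$, then $R=\varOmega(\log^2N/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:range}, there is nothing to prove if $R+Q>N^{1/5}$. Let $q=\lfloor(\log N)/25\rfloor$, $K=\lfloor q/(40\epsilon)\rfloor$ and $\eta=1/K$. For each integer $j\in[q/2,q]$, take two levels with
\[
p_1/p_0=e^j,\qquad p'_1/p'_0=e^{(1+\eta)j}.
\]
As $20\epsilon\le\eta j\le80\epsilon$, the hypotheses of Proposition~\ref{prop:compare} hold. A two-level profile with log-odds $t$ makes the angle $\arctan e^{t/2}$ with the first axis, and the derivative of this angle is at most $e^{-|t|/2}$.

For (i), take $E_1=E'_1=1$. The log-odds at $\beta$ are $t=j-\beta$ and $t+\eta j$, so $\delta(\beta)=\bigO(\epsilon e^{-|t|/2})$. For each fixed $\beta$, its average over $j$ is $\bigO(\epsilon/q)$. Moreover $\delta(0)=\bigO(\epsilon N^{-1/100})$, so all queries together cost $o(1)$. Averaging the conclusion of Proposition~\ref{prop:compare} over $j$ gives $1/100\le\bigO(R\epsilon/q)+o(1)$.

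For (ii), take $E_1=K$ and $E'_1=K+1\le n$. The log-odds are now $t=j-K\beta$ and $(1+\eta)t$, so $\delta(\beta)\le\eta|t|e^{-|t|/2}$. For each fixed $\beta$, including $\beta=0$, the average over $j$ is $\bigO(\eta/q)$. Hence $1/100\le\bigO(R\epsilon/q^2)$.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}
The purpose of this section is to show that the thresholds in Theorem~\ref{thm:main2} are the right ones. The algorithms rest on Zhang's idea of adding logarithms in the phase of one register \cite{Zha26}. The one that uses queries is essentially his estimator, run on an adaptive schedule.

\subsection{Preliminaries}
We use the following standard subroutines.

\begin{proposition}[\cite{YLC14,GSLW19,Zha26}]\label{prop:tools}
Let $0\preceq\Gamma\preceq I$ have a block-encoding that uses $\bigO(1)$ calls, and let $g=\bra{\mu_a}\Gamma\ket{\mu_a}$. Given one copy of $\ket{\mu_a}$, each task below can be performed with error $\gamma$. The number of calls is as stated, up to polylogarithmic factors in $1/\gamma$ and $2+|t|$.
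\begin{enumerate}
\item[(a)] If $\langle\mu_a|\mu_b\rangle=\varOmega(1)$, convert the copy to $\ket{\mu_b}$, with $\bigO(1)$ reflections.
\item[(b)] Estimate $g$ to a constant additive error and keep the copy, with $\bigO(1)$ calls.
\item[(c)] If $g=\varOmega(1)$, multiply the copy by $e^{\mathrm it\log g}$, controlled on a qubit, with $\bigO(1+|t|)$ calls.
\end{enumerate}
\end{proposition}

Part (a) is fixed-point amplitude amplification. For the others, let $P_a=\ket{\mu_a}\bra{\mu_a}$. The operator $X=P_a(I-\Gamma)P_a$ can be block-encoded, and $\ket{\mu_a}$ is an eigenvector with eigenvalue $1-g$. Part (b) is phase estimation of $e^{\mathrm iX}$. Part (c) is Hamiltonian simulation of a truncation of the series $-\sum_{j\ge1}X^j/j$. We use either $\Gamma=P_b$, which needs no queries, or a function of $H$, which needs two.

Consider a sum $S=\sum_{j\le J}w_j\log g_j$ with known weights, where $g_j=\bra{\mu_{a_j}}\Gamma_j\ket{\mu_{a_j}}=\varOmega(1)$. Suppose that $a_1=0$ and that consecutive states $\ket{\mu_{a_j}}$ have constant overlap. Put $W=1+\sum_j|w_j|$. Starting from the uniform superposition $\ket{\mu_0}$, one pass of (a) and (c) gives a control qubit the phase $e^{\mathrm itS}$, with $\tO(J+tW)$ calls. Since $|S|=\bigO(W)$, Kitaev's phase estimation \cite{Kit95}, with $t$ doubling from $\varTheta(1/W)$ to $\varTheta(1/\epsilon)$, finds $S$ to within $\epsilon/4$ using
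\begin{equation}\label{eq:sum}
\tO(J+W/\epsilon)
\end{equation}
calls. Below, $J$ and $W$ are polynomial in $\log N$, $\log n$ and $\log(1/\epsilon)$. We take $\gamma$ inverse polynomial in these quantities, so that the total error of all subroutines is a small constant.

\subsection{Proof of the upper bounds}

\begin{proposition}\label{prop:upper}
Let $q=\max\{1,\log(\Zp(0)/\Zp(\infty))\}$. With probability at least $2/3$, one can estimate $\Zp(\infty)$ using either
\begin{enumerate}
\item[(i)] $\tO(q/\epsilon)$ reflections and no queries, or
\item[(ii)] $\tO(\sqrt q/\epsilon)$ reflections and $\tO(\sqrt q/\epsilon)$ queries.
\end{enumerate}
Part (i) also holds for real energies in $\{0\}\cup[1,n]$.
\end{proposition}

\begin{proof}
Let $z=\log\Zp$. Then $0\le z''\le n^2/4$ and $\int_0^\infty\beta z''(\beta)\,d\beta=z(0)-z(\infty)\le q$. For an interval $L=[a,b]$ put
\begin{align*}
\kappa(L)=-2\log\langle\mu_a|\mu_b\rangle&=z(a)+z(b)-2z\bigl(\tfrac{a+b}2\bigr)\\
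&=\int_a^b\min\{\beta-a,b-\beta\}\,z''(\beta)\,d\beta .
\end{align*}
The last form shows that $\kappa$ is monotone under inclusion.

\emph{The schedule.}
We maintain an interval $L=[a,b]$ of length $h$ with $\kappa(L)\le1$, together with a copy of $\ket{\mu_a}$. Initially $L=[0,1/n]$. Let $L^+=[a,a+2h]$. Proposition~\ref{prop:tools}(b) with $\Gamma=P_{a+2h}$ gives a test that accepts if $\kappa(L^+)\le1/2$ and rejects if $\kappa(L^+)>1$. If it accepts we \emph{double}, replacing $L$ by $L^+$. If it rejects we \emph{halve}, replacing $L$ by its right half and moving the copy with Proposition~\ref{prop:tools}(a). Let $\beta_*=2\log(8N/\epsilon)$. As soon as $b\ge2\beta_*$, we halve once more and stop, so that $a\ge\beta_*$.

The test accepts whenever $h=1/n$. Hence $h$ takes $\bigO(\log(n\beta_*))$ values. The weight in the integral for $\kappa(L^+)$ is at most $\beta h/b$, so each rejection implies
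\[
b/h\le2\int_{L^+}\beta z''(\beta)\,d\beta .
\]
Between two rejections at the same length $h$, the endpoint $a$ advances by at least $h/2$. Their intervals $L^+$ therefore cover almost every point at most four times, and the ratios $b/h$ at this length sum to at most $8q$. The $j$-th of these ratios is at least $j/2$, so there are $\bigO(\sqrt q)$ of them. The number of doublings exceeds the number of halvings by at most the number of lengths. In total there are $\tO(\sqrt q)$ moves, and the sum of $b/h$ over all rejections is $\tO(q)$.

\emph{Part (i).}
Let $y(L)$ be the value at $0$ of the line through $(a,z(a))$ and $(b,z(b))$. Initially $y(L)=\log N$. At the end, convexity and $a\ge\beta_*$ give
\begin{equation}\label{eq:end}
0\le z(a)-z(\infty)\le y(L)-z(\infty)\le z(a)-z(\infty)+a|z'(a)|\le N(1+a)e^{-a}\le\frac\epsilon4 .
\end{equation}
A halving keeps the point $(b,z(b))$ on the line and raises the slope by $\kappa(L)/h$, so it lowers $y$ by $(b/h)\kappa(L)$. A doubling keeps $(a,z(a))$ and raises the slope by $\kappa(L^+)/(2h)$, so it lowers $y$ by $(a/(2h))\kappa(L^+)$. Each of these values of $\kappa$ equals $-\log\bra{\mu_a}P_{b'}\ket{\mu_a}\le1$ for some $b'$. Thus the total decrease of $y$ is a sum to which \eqref{eq:sum} applies.

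It remains to bound its weights. The halvings caused by rejections contribute $\tO(q)$. In a run of doublings the weights decrease geometrically, and their sum is at most twice the weight of the preceding halving. The initial run has weight $0$. The final halving has weight one more than the last doubling. Hence $W=\tO(q)$. By \eqref{eq:sum} and \eqref{eq:end}, we obtain $z(\infty)$ to within $\epsilon/2$, and so $\Zp(\infty)$ to relative error $\epsilon$.

\emph{Part (ii).}
Let $a<a'$ be consecutive left endpoints, so that $\kappa([a,a'])\le1$. For $C>0$ let $r(x)=Ce^{-(a'-a)H(x)}$. Bennett's identity \cite{Ben76}, which follows by expanding both expectations, reads
\[
\frac{g^+}{g^-}=\frac C{C_*},\qquad
g^+=\mathbb E_{\mu_a}\min\{1,r\},\quad
g^-=\mathbb E_{\mu_{a'}}\min\{1,1/r\},\quad
C_*=\frac{\Zp(a)}{\Zp(a')} .
\]
At $C=C_*$, both expectations equal $\sum_x\min\{\mu_a(x),\mu_{a'}(x)\}\ge\frac12\langle\mu_a|\mu_{a'}\rangle^2\ge1/(2e)$. By monotonicity, $g^+\ge1/(2e)$ for $C\ge C_*$ and $g^-\ge1/(2e)$ for $C\le C_*$. Both are at least $1/(4e)$ when $C$ is within a factor $2$ of $C_*$.

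We bisect over $\log C\in[0,\log N]$, estimating $g^\pm$ to within $1/100$. If an estimate is below $1/20$, it tells us on which side $C_*$ lies. Otherwise we stop, with $g^\pm\ge1/25$. This takes $\tO(1)$ calls per pair. Now
\[
z(a')-z(a)=\log g^+-\log g^--\log C .
\]
Summing over the $\tO(\sqrt q)$ pairs gives a known constant plus a sum with $J,W=\tO(\sqrt q)$. The claim follows from \eqref{eq:sum} and \eqref{eq:end}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Suppose that $n\ge\log|\chi|$, and that $n$ and $1/\epsilon$ are polynomial in $\log|\chi|$. Theorem~\ref{thm:main2} and Proposition~\ref{prop:upper} then determine the tradeoff up to powers of $\log\log|\chi|$. With fewer than about $\sqrt{\log|\chi|}/\epsilon$ queries to $H$, the optimal number of reflections is $\log|\chi|/\epsilon$. With more queries, up to a small power of $|\chi|$, it is $\sqrt{\log|\chi|}/\epsilon$.

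Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main2}(i) is needed, that is, whether extra reflections can save a factor of $\sqrt{\log m}$ in queries. We have not given algorithms that match our bound when $n$ is much smaller than $\sqrt{\log|\chi|}$. Finally, for $\epsilon$ close to $1/|\chi|$ an algorithm can exploit individual configurations, and a tight bound in that range may require the finer analysis of \cite{BR20}.

\begin{thebibliography}{GLYYZ26}

\bibitem[AKKT20]{AKKT20} S.~Aaronson, R.~Kothari, W.~Kretschmer and J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. In \emph{CCC}, 2020.

\bibitem[Amb02]{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64(4), 2002.

\bibitem[AHN+22]{AHN22} S.~Arunachalam, V.~Havlicek, G.~Nannicini, K.~Temme and P.~Wocjan. Simpler (classical) and faster (quantum) algorithms for Gibbs partition functions. \emph{Quantum}, 6, 2022.

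\bibitem[BR20]{BR20} A.~Belovs and A.~Rosmanis. Tight quantum lower bound for approximate counting with quantum states. arXiv:2002.06879, 2020.

\bibitem[Ben76]{Ben76} C.~H.~Bennett. Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.}, 22(2), 1976.

\bibitem[CN24]{CN24} Z.~Chen and G.~Nannicini. A simple lower bound for the complexity of estimating partition functions on a quantum computer. arXiv:2404.02414, 2024.

\bibitem[CH23]{CH23} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. In \emph{SODA}, 2023.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.

\bibitem[GLYYZ26]{GLYYZ26} H.~Guo, H.~Liu, X.~Yang, Y.~Yin and Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

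\bibitem[HK24]{HK24} D.~G.~Harris and V.~Kolmogorov. Parameter estimation for Gibbs distributions. \emph{ACM Trans. Algorithms}, 21(1), 2024.

\bibitem[HW20]{HW20} A.~W.~Harrow and A.~Y.~Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. In \emph{SODA}, 2020.

\bibitem[HL\v{S}07]{HLS07} P.~H{\o}yer, T.~Lee and R.~\v{S}palek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.

\bibitem[Kit95]{Kit95} A.~Yu.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem[Kol18]{Kol18} V.~Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In \emph{COLT}, 2018.

\bibitem[Mon15]{Mon15} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A}, 471, 2015.

\bibitem[Sen26]{Sen26} S.~Senge. LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026. arXiv:2612.01141, 2026.

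\bibitem[\v{S}VV09]{SVV09} D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM}, 56(3), 2009.

\bibitem[WSS26]{WSS26} Y.~Wang, D.~Stilck Fran\c{c}a and S.~Slezak. Improved adaptive estimation of quantum partition functions with Heisenberg scaling. arXiv:2610.06197, 2026.

\bibitem[WCNA09]{WCNA09} P.~Wocjan, C.-F.~Chiang, D.~Nagaj and A.~Abeyesinghe. Quantum algorithm for approximating partition functions. \emph{Phys. Rev. A}, 80, 2009.

\bibitem[YLC14]{YLC14} T.~J.~Yoder, G.~H.~Low and I.~L.~Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.}, 113, 2014.

\bibitem[Zha19]{Zhandry19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\bibitem[Zha26]{Zha26} R.~Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987, 2026.

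\end{thebibliography}
\end{document}
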